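# Linear-Size Coresets for Nonlinear Least Squares via Superposed Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least-squares problem with $d$ features can be replaced by $O(d/\varepsilon^2)$ reweighted examples that preserve the loss of every predictor. When the predictor is followed by an activation function, the corresponding guarantee is called a nonlinear subspace embedding. The best known size for it is $O(d\log^3 d/\varepsilon^2)$, and it has been open whether any extra factor growing with $d$ is needed.

We determine the dependence on $d$. For ReLU and every other positively homogeneous activation, $O(d\log(1/\varepsilon)/\varepsilon^2)$ examples suffice. For general Lipschitz activations linear size is impossible, and the optimal size is $\Theta(d\log\log d/\varepsilon^2)$ for all small $\varepsilon\ge(\log d)^{-1/3}$.

**Index Terms:** Coreset; Nonlinear Regression; Subspace Embedding; Discrepancy

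## I. Introduction

Many learning methods save time or labels by fitting a model to a small weighted subset of the data. For linear least squares, the theorem of Batson, Spielman and Srivastava [1] shows that $O(d/\varepsilon^2)$ examples preserve the loss of all predictors at once.

The simplest nonlinear model is a single neuron $p\mapsto\sigma(\langle p,w\rangle)$, where $\sigma$ is 1-Lipschitz and $\sigma(0)=0$. Let $P\in\mathbb R^{n\times d}$ have rows $p_j$. Following [3], we call $u\in\mathbb R^n_{\ge0}$ a *nonlinear subspace embedding* at radius $\rho$ if

$$\Big|\sum_j (u_j-1)\big(\sigma(\langle p_j,w\rangle)-\sigma(\langle p_j,w'\rangle)\big)^2\Big|\le\varepsilon\rho^2\quad\text{whenever }\|Pw\|,\|Pw'\|\le\rho. \tag{1}$$

Its *size* is the number of nonzero weights. Gajjar et al. [3, Lemma 6] obtain size $O(d\log^3d/\varepsilon^2)$, while the lower bound from the linear case is $\Omega(d/\varepsilon^2)$. We ask **whether linear size survives the activation function**. The answer depends on the activation.

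**Linear size for ReLU:** If $\sigma$ is positively homogeneous, size $O(d\varepsilon^{-2}\log(2/\varepsilon))$ suffices for every $P$, simultaneously for all radii.

**No linear size in general:** One fixed increasing bi-Lipschitz activation requires size $\Omega(d\varepsilon^{-2}\log(\varepsilon^2\log d))$.

**A matching upper bound:** Every Lipschitz activation admits size $O(d\varepsilon^{-2}(\log\log d+\log(2/\varepsilon)))$.

**Other nonlinear sums:** The upper bounds also hold for the regression loss with arbitrary labels, and for vector-valued layers with stable rank in place of dimension.

These are results about size. We do not give a polynomial-time construction, and for ReLU a factor $\log(1/\varepsilon)$ remains between the upper and lower bounds.

## II. Related Work

### A. Sampling vs. Partial Coloring

**Sampling** by leverage scores was analyzed for Lipschitz neurons by Gajjar, Hegde and Musco [2], with size quadratic in $d$. The near-linear bound of [3] is the closest result to ours. Li and Tai [4] treat $\ell_p$ losses, and Jambulapati et al. [5] sparsify a large family of generalized linear models, both with polylogarithmic overhead. Independent sampling cannot go below $d\log d$, by the coupon collector example. The works [2]–[4] aim at active learning, which needs only one good predictor. Our bounds concern the guarantee (1) for all predictors.

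**Partial coloring** removes a constant fraction of the examples in each round. Reis and Rothvoss used it to reprove the bound of [1] in [6], and recently to obtain linear size for the $\ell_1$ norm in [7]. Those arguments use the structure of matrices or zonotopes. We follow the same outer iteration, together with Rothvoss's projection argument [8], but our losses need not be quadratic or convex.

### B. Relative vs. Additive Error

Mussay et al. [9, Theorem 6] show that a query can activate any one chosen ReLU and no other. Hence no proper subset guarantees relative error, and an additive term as in (1) is necessary. They also treat the neurons of a layer as the points of a coreset, a viewpoint that we use in Corollary 10.

### C. Techniques

Our main step adds many queries into one vector and recovers their large coordinates, in the spirit of CountSketch [12]. The decomposition of a query by scale comes from real interpolation, which van Handel [13] applied to chaining. Lemma 8 adapts the Gaussian shift proof of the dual Sudakov inequality [17].

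## III. Method

Section III-A collects definitions and standard tools, and Section III-B outlines the construction. Section III-C proves the lower bound and derives the upper bound from a width estimate, which is proved in Section III-D. Section III-E gives the applications.

### A. Background

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $|y|$ for the maximum norm of $y\in\mathbb R^q$. The integer $q$ is fixed. Constants $C,c>0$ may depend on $q$ and on nothing else.

**Definition 1 (unit).** A *unit* is a pair $(A_j,\varphi_j)$, where $A_j\in\mathbb R^{q\times d}$ and $\varphi_j:\mathbb R^q\to\mathbb R$ satisfies

$$\varphi_j(0)=0,\qquad|\varphi_j(y)-\varphi_j(y')|\le\|y-y'\|(\|y\|+\|y'\|).$$

Its value at a *query* $z\in\mathbb R^d$ is $\varphi_j(A_jz)$. It is *homogeneous* if $\varphi_j(ty)=t^2\varphi_j(y)$ for all $t\ge0$.

Let $g$ be a standard Gaussian vector and let $\mathrm{gw}(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$. The map $\mathrm{clip}_M$ truncates each coordinate to $[-M,M]$, and $\mathrm{clip}=\mathrm{clip}_1$. We use the following facts.

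- **(F1)** Width is additive under Minkowski sums and unchanged by closed convex hulls. A $\lambda$-Lipschitz map multiplies it by at most $\lambda$ (Sudakov–Fernique [17]).
- **(F2)** A $\lambda$-Lipschitz function of $g$ has variance at most $\lambda^2$, and each of its tails about the mean is at most $e^{-t^2/2\lambda^2}$. Hence, if $T_1,\dots,T_M$ lie in the centered ball of radius $\lambda$, then $\mathrm{gw}(\bigcup T_i)\le\max_i\mathrm{gw}(T_i)+\lambda\sqrt{2\log M}$.
- **(F3)** The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák [15]).
- **(F4)** For bounded $T$, $\mathbb E\exp\sup_{x\in T}(\langle g,x\rangle-\|x\|^2/2)\le\exp\mathrm{gw}(T)$ (McMullen–Vitale [14]).
- **(F5)** Let $\Pi$ be a Poisson process of finite intensity $\mu$. If a real function $f$ satisfies $|f|\le\theta$ and $\int f^2d\mu\le v\theta^2$, then $\Pr(|\sum_{z\in\Pi}f(z)-\int f\,d\mu|>2\theta)\le4v^2$ (Bennett's inequality).

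### B. Coresets from Superposed Queries

Algorithm 1 repeatedly changes the weights so that many of them vanish and no query changes much. The threshold $N_*$ and the tolerance $\eta(N)$ are fixed in the proof of Theorem 3.

> **Algorithm 1: Nonlinear Coreset**
>
> Set $u_j=1$ for all $j$. While the number $N$ of nonzero weights exceeds $N_*$:
>
> 1. Let $J$ be the $\lceil N/2\rceil$ surviving units with the smallest $u_j\|A_j\|_F^2$.
> 2. Find $s\in[-1,1]^J$, with at least $c|J|$ entries equal to $-1$, such that $|\sum_J s_ju_j\varphi_j(A_jz)|$ and $|\sum_J s_ju_j\|A_jz\|^2|$ are at most $\eta(N)$ for all $\|z\|\le1$.
> 3. Set $u_j\leftarrow(1+s_j)u_j$ for $j\in J$.

Random signs fail in step 2, because a query may concentrate on a few unlucky units. A partial coloring can give up on those units. By duality, only a *batch* of queries that together affect many units can obstruct it.

To control a batch, we add a random selection of its queries into one vector. A typical unit sees at most one large summand, so the sum retains the individual responses. The sum is much less concentrated than a single query, and this removes the factor $\log d$. Homogeneity lets us move all responses to one scale. Without it we must choose among about $\log d$ scales, which costs $\log\log d$.

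### C. Main Theoretical Results

We first show that this last cost is unavoidable.

**Theorem 2 (No linear size for general activations).** There is an increasing $\sigma$ with $\sigma(0)=0$ and all slopes in $[1/3,5/6]$ such that the following holds. If $\varepsilon\le1/42$ and $\varepsilon^2\log d\ge C$, there is a matrix $P$ with $d$ orthonormal columns for which every real vector $u$ satisfying

$$\sup_{\|w\|\le1}\Big|\sum_j(u_j-1)\sigma(\langle p_j,w\rangle)^2\Big|\le\varepsilon$$

has at least $c\,d\varepsilon^{-2}\log(\varepsilon^2\log d)$ nonzero entries.

Taking $w'=0$ and $\rho=1$ shows that this bound applies to (1).

*Proof.* **The activation:** Fix a sequence $(\xi_a)_{a\ge0}$ of signs in which every finite word occurs infinitely often. Put $\gamma_a=2/3$ if $\xi_a=1$ and $\gamma_a=1/2$ otherwise, so that $\gamma_a^2=(25+7\xi_a)/72$. Let $\sigma$ be odd, with $\sigma(2^{-a})=2^{-a}\gamma_a$, linear between these points, and of slope $1/2$ beyond 1. Its other slopes are $2\gamma_a-\gamma_{a+1}\in[1/3,5/6]$.

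**Sign patterns:** Let $b,r$ be powers of 4 and let $k=br$. Split $[k]$ into $r$ groups of size $b$, fix $v\in\mathbb R^k$, and let $H$ be uniform in $\{\pm1\}^k$. By symmetry and Paley–Zygmund, each group $G$ satisfies $\langle v_G,H_G\rangle\ge\|v_G\|/2$ with probability at least $3/32$. Hence

$$\langle v,H\rangle\ge\|v\|_1/(2\sqrt b) \tag{2}$$

with probability at least $(3/32)^r$. These events are halfspaces in $\mathbb R^k$. The $\varepsilon$-net theorem [16] states that $O(kp^{-1}\log(1/p))$ points suffice to meet all halfspaces of probability at least $p\le1/2$. So there are patterns $H^0,\dots,H^{L-1}$, with $L\le C_1b\,16^r$, such that every $v$ satisfies (2) for one of them.

Choose the largest $b\le(42\varepsilon)^{-2}$, and then the largest $r$ with $C_1b\,16^r\le\frac14\log_2d$. Then $k\ge c\varepsilon^{-2}\log(\varepsilon^2\log d)$.

**The data:** For each type $i\in[k]$, choose $a_i$ such that $4^{a_i}\ge k$ and $\xi_{a_i+\ell}=H^\ell_i$ for all $0\le\ell<L$. For each coordinate $e\in[d]$ and each type $i$, include $4^{a_i}/k$ rows equal to $2^{-a_i}$ times the $e$-th basis vector. The columns are orthonormal.

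**A bad query:** Suppose that $u$ has at most $dk/4$ nonzero entries. Then at least $d/2$ coordinates carry at most $k/2$ of them. Fix such a coordinate, and let $v_i=4^{-a_i}\sum(u_j-1)$, summed over its rows of type $i$. At least half of the $v_i$ equal $-1/k$, so $\|v\|_1\ge1/2$.

Setting this coordinate of $w$ to $2^{-\ell}$ contributes an error $4^{-\ell}E_\ell$, where

$$E_\ell=\tfrac{25}{72}\textstyle\sum_iv_i+\tfrac7{72}\langle v,H^\ell\rangle .$$

Applying (2) to $v$ and to $-v$ gives an $\ell$ with $|E_\ell|\ge7/(288\sqrt b)>\varepsilon$.

At least $d/(4L)\ge\sqrt d\ge4^\ell$ coordinates share the same $\ell$ and the same sign of $E_\ell$. Set $w$ to $2^{-\ell}$ on exactly $4^\ell$ of them and to zero elsewhere. Then $\|w\|=1$ and the error exceeds $\varepsilon$. ∎

The next theorem gives both upper bounds.

**Theorem 3 (Nonlinear coreset).** Let finitely many units satisfy $\sum_jA_j^\top A_j\preceq I$ and $\sum_j\|A_j\|_F^2\le D$, where $D\ge1$. Put $\Gamma=1$ if all of them are homogeneous, and $\Gamma=\log(4D)$ otherwise. For every $\varepsilon\in(0,1)$ there is $u\ge0$, with at most $CD\varepsilon^{-2}\log(2\Gamma/\varepsilon)$ nonzero entries, such that

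$$\sup_{\|z\|\le1}\Big|\sum_j(u_j-1)\varphi_j(A_jz)\Big|\le\varepsilon .$$

The proof has two ingredients. The first says that a bound on *clipped* width is enough for a partial coloring.

**Lemma 4.** There is an absolute $c_0>0$ with the following property. Let $m\ge1/c_0$ and $0<\eta\le c_0$. Let $\mathcal V\subset\mathbb R^m$ be compact and symmetric, with

$$\mathrm{gw}\big(\mathrm{clip}(\tfrac m4\,\mathrm{conv}\,\mathcal V)\big)\le c_0\eta m.$$

Then some $s\in[-1,1]^m$ has at least $c_0m$ entries equal to $-1$ and satisfies $|\langle s,v\rangle|\le\eta$ for all $v\in\mathcal V$.

*Proof.* Let $\mathcal K=\{s:\max_{v\in\mathcal V}\langle s,v\rangle\le\eta\}$. Let $s$ be the projection of $g$ onto $\mathcal K\cap[-1,1]^m$, and put $T=\{j:|s_j|=1\}$. If $|T|\ge2c_0m$ for some $g$, then $s$ or $-s$ is the required vector. Suppose this never happens.

Dropping inactive constraints does not change a projection onto a convex set. Therefore

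$$\mathrm{dist}(g,[-1,1]^m)\le\|g-s\|\le\mathrm{dist}(g,\mathcal K\cap\{s_T=0\}).$$

The origin is strictly feasible for the constraint defining $\mathcal K$. So Lagrange duality gives $a\ge0$ and $t\in a\,\mathrm{conv}\,\mathcal V$ such that half the square of the last distance equals

$$\tfrac12\|g_T\|^2+\sum_{j\notin T}(g_jt_j-t_j^2/2)-\eta a .$$

This quantity is nonnegative and at most $\|g\|^2/2-\eta a$. Thus $a\le m/\eta$ when $\|g\|^2\le2m$.

For any $M\ge1$ we have $g_jt_j-t_j^2/2\le g_j\,\mathrm{clip}_M(t_j)+\frac12(|g_j|-M)_+^2$. Adding back the clipped terms with $j\in T$ costs at most $M\|g_T\|_1$. Hence

$$\tfrac12\mathrm{dist}(g,[-1,1]^m)^2\le3M^2c_0m+2\sum_jg_j^2\mathbf 1_{|g_j|>M}+\|g\|^2\mathbf 1_{\|g\|^2>2m}+\sup_{t\in\frac m\eta\mathrm{conv}\mathcal V}\langle g,\mathrm{clip}_Mt\rangle .$$

If $M\eta\le4$, then by rescaling and (F1) the supremum has expectation at most $4c_0m$. The left side has expectation $c'm$ for an absolute $c'>0$. Taking $M$ large and then $c_0$ small makes each of the four expectations on the right less than $c'm/4$, a contradiction. ∎

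The second ingredient bounds the clipped width.

**Definition 5 (batch).** Let $A_1,\dots,A_m$ satisfy $\sum_jA_j^\top A_j\preceq I$ and $\|A_j\|_F\le\kappa\le1$. For each $j$ and each *label* $\ell\in[L]$, fix a 1-Lipschitz function $h_{j,\ell}:\mathbb R^q\to[-1,1]$ that vanishes when $|y|\le1$. A *batch* is a measure on $\mathbb R^d\times[L]$ of the form

$$\nu=\sum_\omega\alpha_\omega\sum_{i\in I_\omega}4^{-i}\,\delta_{(2^iz_\omega,\ \ell(\omega,i))},\qquad\alpha_\omega\ge0,\quad\sum_\omega\alpha_\omega\|z_\omega\|^2\le m .$$

Here the sums are finite, $I_\omega\subset\mathbb Z$, and the labels are arbitrary. Its *response* is the vector with entries $t_j=\int h_{j,\ell}(A_jz)\,d\nu(z,\ell)$.

**Proposition 6.** The set $\mathcal T$ of all responses satisfies $\mathrm{gw}(\mathrm{clip}\,\mathcal T)\le Cm\kappa\sqrt{\log(2L/\kappa)}$.

*Proof of Theorem 3, given Proposition 6.* Add one coordinate to the query and replace $A_j$ by $\mathrm{diag}(A_j,\|A_j\|_F/\sqrt D)$, letting $\varphi_j$ ignore the new coordinate. We still have $\sum A_j^\top A_j\preceq I$. In addition, any $u\ge0$ with $\sum u_jA_j^\top A_j\preceq2I$ now has $\sum u_j\|A_j\|_F^2\le4D$.

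**One round:** Let such a $u$ have $N\ge4D$ nonzero entries. Replace each surviving unit by $(\frac12\sqrt{u_j}A_j,\ u_j\varphi_j(\cdot/\sqrt{u_j}))$. This is again a unit, it is homogeneous if the original was, and its value at $2z$ is $u_j\varphi_j(A_jz)$. We keep the names $(A_j,\varphi_j)$ during this round.

The $m=\lceil N/2\rceil$ units in $J$ satisfy the matrix conditions of Definition 5 with $\kappa^2=2D/N$. Let $\mathcal V$ consist of the vectors $\pm(\varphi_j(A_jz))_{j\in J}$ and $\pm(\|A_jz\|^2)_{j\in J}$ with $\|z\|\le2$.

**Bound on the number of labels:** Put $\chi(x)=(1-|\log_2x-1|)_+$ and $\chi(0)=0$. This function vanishes outside $(1,4)$, and $\sum_{i\in\mathbb Z}\chi(2^ix)=1$ for $x>0$. For $\psi\in\{\pm\varphi_j,\pm\|\cdot\|^2\}$ we get

$$\psi(y)=\sum_i4^{-i}h^i(2^iy),\qquad h^i(y)=\chi(|y|)\,4^i\psi(2^{-i}y).$$

Each $h^i$ is bounded by a constant $C_2\ge1$, is $C_2$-Lipschitz, and vanishes for $|y|\le1$.

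In the homogeneous case $h^i$ does not depend on $i$. So every vector of $\frac m4\mathrm{conv}\,\mathcal V$ is $C_2$ times a response, with $L=4$ labels.

In general we include $i$ in the label. Terms with $i<0$ vanish because $|A_jz|\le2$. Dropping the terms with $i>\lceil\log_4(qm/\kappa)\rceil$ changes each coordinate of a vector in $\frac m4\mathrm{conv}\,\mathcal V$ by at most $\kappa$, and hence the clipped width by at most $m\kappa$. So $L\le C\log N$ labels suffice.

Since $\mathrm{clip}(C_2t)$ is a $C_2$-Lipschitz function of $\mathrm{clip}(t)$, Proposition 6 verifies the width hypothesis of Lemma 4 in both cases, with

$$\eta(N)=C\sqrt{(D/N)\log(\Gamma N/D)} .$$

**Combining the rounds:** Take $N_*=CD\varepsilon^{-2}\log(2\Gamma/\varepsilon)$ with a large constant. Lemma 4 then applies whenever $N>N_*$, and $N$ falls by a constant factor in each round. The errors therefore sum to at most $C\eta(N_*)\le\varepsilon$. The same sum bounds the change of $\sum u_jA_j^\top A_j$ in spectral norm, so this matrix stays below $2I$ throughout. ∎

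### D. From a Single Query to a Batch of Queries

We work in the setting of Definition 5. Let $A$ be the matrix that stacks the $A_j$, so $\|A\|\le1$. Define

$$K=\{x:|A_jx|\le1\text{ for all }j\},\qquad\|x\|_*=\sup_{y\in K}\langle x,y\rangle .$$

Let $\pi_\tau z$ be the Euclidean projection of $z$ onto $\tau K$, and put $R_\tau z=z-\pi_\tau z$. Thus $|A_j(z-R_\tau z)|\le\tau$ for every $j$.

**Lemma 7 (scales).** For every batch $\nu$, all integer powers of two $\tau'<\tau$, and all $\theta>0$,

$$\int\|R_{\tau'}z-R_\tau z\|^2d\nu\le m\log_2\frac\tau{\tau'},\qquad\int\|R_\tau z\|_*\,d\nu\le\frac m\tau,\qquad\sum_j\nu(|A_jz|>\theta)\le\frac{2m}{\theta^2}.$$

*Proof.* Optimality of the projection gives $\langle R_\tau z,\pi_\tau z\rangle=\tau\|R_\tau z\|_*$. Also $\langle R_\tau z,\pi_{\tau'}z\rangle\le\frac\tau2\|R_\tau z\|_*$. Expanding the square of $R_{\tau'}z=R_\tau z+(\pi_\tau z-\pi_{\tau'}z)$ yields

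$$\|R_{\tau'}z-R_\tau z\|^2+\tau\|R_\tau z\|_*\le\|R_{\tau'}z\|^2-\|R_\tau z\|^2. \tag{3}$$

Put $e_a(z)=\|R_{2^{a-1}}z\|^2-\|R_{2^a}z\|^2\ge0$. Then $\sum_ae_a(z)\le\|z\|^2$ and $e_a(2^iz)=4^ie_{a-i}(z)$. Hence $\int e_a\,d\nu\le m$ for every $a$, and (3) gives the first two bounds.

The third follows from $\sum_{i:2^i|y|>\theta}4^{-i}\le2|y|^2/\theta^2$ and $\sum_j|A_jz|^2\le\|z\|^2$. ∎

**Lemma 8 (width and nets).**

(a) Let $B(a,b)=\{x:\|x\|_*\le a,\ \|x\|\le b\}$. For every $t\ge2$,
$$\mathrm{gw}(B(a,b))\le\kappa ta+3b\sqrt{qm}\,e^{-t^2/4}.$$

(b) Let $B_1,\dots,B_m$ be matrices with $q$ rows, each row of norm at most $2\kappa$. Let $T$ be bounded and let $0<\delta\le1/2$. There is a net in $T$ of at most $2\exp(C\kappa\sqrt{\log(1/\delta)}\,\mathrm{gw}(T))$ points such that each $x\in T$ has a net point $\tilde x$ with $|B_j(x-\tilde x)|\le1/8$ for all but $\delta m$ indices $j$.

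*Proof.* (a) By (F3), $\Pr(g\in\kappa tK)\ge\exp(-4qme^{-t^2/2})$. The lower tail in (F2) then gives $\mathbb E\,\mathrm{dist}(g,\kappa tK)\le\sqrt{8qm}\,e^{-t^2/4}$. On $B(a,b)$ we have $\langle g,x\rangle\le\kappa ta+b\,\mathrm{dist}(g,\kappa tK)$.

(b) Let $E$ be the set of $y$ such that $|B_jy|>1/16$ for at most $\delta m/2$ indices. For $\zeta=c/(\kappa\sqrt{\log(1/\delta)})$, Markov's inequality gives $\Pr(\zeta g\in E)\ge1/2$. Let $f$ be the density of $\zeta g$. If $x_1,\dots,x_M\in T$ have disjoint translates $x_i+E$, then (F4) gives

$$\frac M2\le\int\max_if(y-x_i)\,dy=\mathbb E\exp\max_i\Big(\frac{\langle g,x_i\rangle}\zeta-\frac{\|x_i\|^2}{2\zeta^2}\Big)\le e^{\mathrm{gw}(T)/\zeta}.$$

A maximal such family is the required net. ∎

*Proof of Proposition 6.* **Parameters:** Let $Q$ be the smallest power of two above $C_3L/\kappa^2$, where $C_3$ is large, and let $\Lambda=\log Q$. For $r\ge0$ put

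$$Q_r=Q^{r+1},\qquad\theta_r=Q_r^{-1},\qquad\lambda_r=Q_r^{-12}.$$

Put $\tau_r=Q_r^{20}$ for $r\ge1$. We use two values of $\tau_0$: a *fine* value $1/Q$ and a *coarse* value $1/8$. Write $F_r=R_{\tau_r}$ and $\Delta_r=F_r-F_{r+1}$.

We may assume $m\ge Q^{15}$. Indeed, a direct sum of $M$ copies of the system keeps $\kappa$ and $L$ and multiplies $m$ by $M$. Its response set contains $\mathcal T^M$, so the clipped width is multiplied by at least $M$.

**Superposition:** Fix a batch $\nu$ and a label $\ell$, and let $\nu_\ell$ be the part of $\nu$ with that label. Choose a depth $\bar r\ge1$ such that $F_{\bar r+1}$ vanishes on the support of $\nu$. Take a tree with levels $0,\dots,\bar r$, in which every internal node has $Q^{12}$ children.

Place at the root a Poisson process $\Pi$ of intensity $\lambda_0\nu_\ell$, and send each point down an independent uniform path. A node $\beta$ at level $r$ receives a Poisson process $\Pi_\beta$ of intensity $\lambda_r\nu_\ell$. Define

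$$X_\beta=\sum_{z\in\Pi_\beta}\Delta_rz-\lambda_r\int\Delta_rz\,d\nu_\ell,\qquad Y_\beta=AX_\beta+O_\beta,\qquad O_\beta=\sum_{\beta'\text{ child of }\beta}\mathrm{sh}_r(Y_{\beta'}).$$

Here $\mathrm{sh}_r$ applies $x\mapsto\mathrm{sign}(x)(|x|-2\theta_r)_+$ to every coordinate. We call $O_\beta$ the *offset*. Only the root vector $X_\beta$ depends on $\tau_0$. At the root we write $Y=AX+O$ for the fine value and $Y'=AX'+O$ for the coarse value.

**Bound on the overloaded units:** Say that unit $j$ *sees* $z$ at level $r$ if $|A_jF_{r+1}z|>\theta_r$ or $|A_j\Delta_rz|>\theta_r$. The $\nu$-measure of these points is at most the *load*

$$\mu_{j,r}=\nu(|A_jF_{r+1}z|>\theta_r)+\theta_r^{-2}\int|A_j\Delta_rz|^2d\nu .$$

If $|A_jF_{r+1}z|>\theta_r$, then either $|A_jz|>\theta_r/4$ or $|A_j(R_{\theta_r/2}z-R_{\tau_{r+1}}z)|>\theta_r/4$. Lemma 7 therefore gives

$$\sum_j\mu_{j,r}\le CmQ_r^2\log Q_r\le mQ_r^3.$$

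Let $U$ be the set of $j$ with $\mu_{j,r}>Q_r^5$ for some $r$ and either value of $\tau_0$. Then $|U|\le4m/Q^2$. The set $U$ depends on $\nu$ but not on $\ell$.

**Bound on the decoding error:** Fix $j\notin U$ and a node $\beta$ at level $r$. Except with probability $C(\lambda_rQ_r^5)^2$, unit $j$ sees at most one point of $\Pi_\beta$, and

$$|A_jX_\beta-A_j\Delta_rz_\beta|\le4\theta_r, \tag{4}$$

where $z_\beta$ is the point seen, or $0$ if there is none. To verify (4), apply (F5) coordinatewise to the summands with $|A_j\Delta_rz|\le\theta_r$. Their compensated sum is at most $2\theta_r$. The compensator of the other summands is at most $\lambda_r\mu_{j,r}\theta_r\le\theta_r$. A final $\theta_r$ covers the case where $z_\beta$ is itself a small summand.

There are $\lambda_0/\lambda_r$ nodes at level $r$. Let $E_j$ be the event that no node fails, for either value of $\tau_0$. Then

$$\Pr(E_j^c)\le C\lambda_0\sum_r\lambda_rQ_r^{10}\le C\lambda_0/Q^2. \tag{5}$$

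We claim that on $E_j$ every node $\beta$ at level $r$ satisfies $|Y_{\beta,j}-A_jF_rz_\beta|\le7\theta_r$. By (4), it suffices to prove

$$|O_{\beta,j}-A_jF_{r+1}z_\beta|\le3\theta_r .$$

At a leaf both terms vanish. At an internal node, assume the claim for the children. If $z_{\beta'}$ is absent or is a point other than $z_\beta$, then $|A_jF_{r+1}z_{\beta'}|\le\theta_r$. In that case $|Y_{\beta',j}|\le\theta_r+7\theta_{r+1}\le2\theta_r$, and this child contributes zero. Two cases remain.

- The point $z_\beta$ is seen at its child. That child contributes $A_jF_{r+1}z_\beta$ up to an error $2\theta_r+7\theta_{r+1}\le3\theta_r$.
- The point $z_\beta$ is absent, or is not seen at its child. Then $O_{\beta,j}=0$ and $|A_jF_{r+1}z_\beta|\le2\theta_{r+1}$.

This proves the claim. A point not seen at the root has $|A_jF_0z|\le2/Q$. So on $E_j$ there are $z_*,z_*'\in\Pi\cup\{0\}$ such that

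$$\begin{aligned}|Y_j-A_jz_*|&\le8/Q,&\quad|A_jz|&\le3/Q\ \text{ for all points of }\Pi\text{ other than }z_*,\\ |Y'_j-A_jz'_*|&\le1/4,&|A_jz|&\le1/4\ \text{ for all points of }\Pi\text{ other than }z'_*.\end{aligned} \tag{6}$$

**Bound on the offsets:** For $r\ge1$ let $T_r=B(mQ_r^2/\tau_r,\ \sqrt m\,Q_r)$. Let $\mathcal O$ be the set of root offsets produced, at any finite depth, by arbitrary vectors $X_\beta\in T_r$ at the levels $r\ge1$. This set does not depend on $\nu$, and it is an increasing union over the depth.

Lemma 8(a) with $t=Q_r$ gives $\mathrm{gw}(T_r)\le2mQ_r^{-17}$. The maps $A$ and $\mathrm{sh}_r$ are 1-Lipschitz, so (F1) gives

$$\mathrm{gw}(\mathcal O)\le\sum_{r\ge1}\frac{\lambda_0}{\lambda_r}\mathrm{gw}(T_r)\le\frac{\lambda_0m}{Q^2}\le\kappa^2k_0,\qquad\text{where }k_0:=\frac{\lambda_0m}Q\ge Q^2. \tag{7}$$

At every node,

$$\mathbb E\|X_\beta\|^2=\lambda_r\int\|\Delta_rz\|^2d\nu_\ell,\qquad\mathbb E\|X_\beta\|_*\le2\lambda_r\int\|\Delta_rz\|_*\,d\nu_\ell. \tag{8}$$

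Lemma 7 and Markov's inequality now give

$$\sum_\ell\Pr(O\notin\mathcal O)\le C\lambda_0\Lambda\sum_{r\ge1}Q_r^{-2}\le\lambda_0/Q. \tag{9}$$

**Bound on the width of decoded vectors:** The next sets depend on $\nu$ only through $U$. Let $k\in\{k_0,2k_0,4k_0,\dots\}$. Since $m\le kQ^{13}$, Lemma 8(a) with $t=6\sqrt\Lambda$ gives

$$\mathrm{gw}(B(k,\sqrt{k\Lambda}))\le Ck\kappa\sqrt\Lambda.$$

Apply Lemma 8(b), with $\delta=\lambda_0/Q^2$, to the set $B(k,\sqrt{k\Lambda})\times\kappa^{-1}\mathcal O$ and the maps $(x,o)\mapsto A_jx+\kappa o_j$. By (7) we obtain at most $\exp(Ck\kappa^2\Lambda)$ vectors $\tilde Y$. Every vector in $AB(k,\sqrt{k\Lambda})+\mathcal O$ is within $1/8$ of one of them on all but $\delta m$ units.

Let $\mathcal S(U,k)$ consist of the empty set and of those sets $\{j\notin U:|\tilde Y_j|>1/2\}$ that have at most $2k$ elements. Let $\mathcal H(U,\ell,k)$ consist of the vectors

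$$\big(\mathbf 1_{j\in S}\,h_{j,\ell}(A_jx+o_j)\big)_j,\qquad S\in\mathcal S(U,k),\quad\|x\|^2\le k\Lambda,\quad o\in\mathcal O.$$

For fixed $S$, (F1) bounds their width by $\sqrt{k\Lambda}\cdot\kappa\sqrt{2k}+\mathrm{gw}(\mathcal O)$. They all have norm at most $\sqrt{2k}$, so (F2) gives

$$\mathrm{gw}(\mathcal H(U,\ell,k))\le Ck\kappa\sqrt\Lambda.$$

Let $\mathcal H(U)$ be the closed convex hull of $\bigcup_{\ell,k}k^{-1}\mathcal H(U,\ell,k)$. It contains 0. The Gaussian supremum over $k^{-1}\mathcal H(U,\ell,k)$ has standard deviation at most $\sqrt{2/k}$. Summing these deviations over $\ell$ and $k$ gives

$$\mathrm{gw}(\mathcal H(U))\le C\kappa\sqrt\Lambda+CL/\sqrt{k_0}\le C\kappa\sqrt\Lambda. \tag{10}$$

**Approximating the response:** Return to the process $\Pi$ for label $\ell$. Put

$$H_j=\sum_{z\in\Pi}h_{j,\ell}(A_jz),\qquad N_j=\#\{z\in\Pi:|A_jz|>1/8\}.$$

The response of $\nu$ is $t=\lambda_0^{-1}\sum_\ell\mathbb EH$. Let $k$ be the smallest number in $\{k_0,2k_0,\dots\}$ that is at least

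$$\|X'\|_*+\frac{\|X\|^2+\|X'\|^2}\Lambda+\sum_{j\notin U}(N_j+\mathbf 1_{E_j^c}).$$

Lemma 7 gives $\sum_\ell\sum_j\mathbb EN_j\le128\lambda_0m$. Together with (5), (8) and $L\le Q$, it also gives

$$\sum_\ell\mathbb Ek\le C\lambda_0m. \tag{11}$$

If $O\notin\mathcal O$, set $v=0$. Otherwise take a net vector $\tilde Y$ for $Y'$ at size $k$, and set

$$S=\{j\notin U:|\tilde Y_j|>1/2\},\qquad v_j=\mathbf 1_{j\in S}\,h_{j,\ell}(Y_j).$$

Consider $j\notin U$ for which $E_j$ holds and $|\tilde Y_j-Y'_j|\le1/8$. By (6):

- If $N_j=0$, then $|\tilde Y_j|\le1/2$, so $j\notin S$.
- If $j\notin S$, then no point of $\Pi$ has $|A_jz|>1$, so $v_j=H_j=0$.
- If $j\in S$, then $H_j=h_{j,\ell}(A_jz_*)$, so $|v_j-H_j|\le C/Q$.

The first item gives $|S|\le k+\delta m\le2k$. Hence $v\in\mathcal H(U,\ell,k)$ in all cases. By (11), the vector $\bar v=\lambda_0^{-1}\sum_\ell\mathbb Ev$ lies in $Cm\,\mathcal H(U)$.

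For every unit we have $|v_j-H_j|\le2+(N_j-1)_+$. Combining this with the three items,

$$\sum_{j\notin U}|v_j-H_j|\le2\delta m+2m\mathbf 1_{O\notin\mathcal O}+\sum_{j\notin U}\Big(\frac{CN_j}Q+2\cdot\mathbf 1_{E_j^c}+(N_j-1)_+\Big).$$

Every point counted by $N_j$ is seen at the root for the fine value of $\tau_0$. So for $j\notin U$ the Poisson variable $N_j$ satisfies

$$\mathbb E(N_j-1)_+\le(\mathbb EN_j)^2\le(\lambda_0Q^5)^2=\lambda_0/Q^2.$$

Take expectations, sum over the labels, and use (5) and (9). This yields $\sum_{j\notin U}|t_j-\bar v_j|\le Cm/Q$. Consequently,

$$\|\mathrm{clip}\,t-\mathrm{clip}\,\bar v\|^2\le4|U|+Cm/Q\le Cm\kappa^2 .$$

**Combining the bounds:** Every point of $\mathrm{clip}\,\mathcal T$ is within $C\kappa\sqrt m$ of $\bigcup_U\mathrm{clip}(Cm\,\mathcal H(U))$. There are at most $\exp(Cm\Lambda/Q^2)$ choices of $U$, and each clipped set lies in the ball of radius $\sqrt m$. By (F1), (F2) and (10),

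$$\mathrm{gw}(\mathrm{clip}\,\mathcal T)\le Cm\kappa+Cm\kappa\sqrt\Lambda+Cm\sqrt\Lambda/Q\le Cm\kappa\sqrt{\log(2L/\kappa)}.\qquad∎$$

### E. From Units to Neurons and Layers

In this section $\sigma$ is 1-Lipschitz with $\sigma(0)=0$, and $\varepsilon\in(0,1)$.

**Corollary 9 (Single neuron).** Put $\Gamma=1$ if $\sigma$ is positively homogeneous, and $\Gamma=\log(4d)$ otherwise. For every $P\in\mathbb R^{n\times d}$, $\rho>0$ and $y\in\mathbb R^n$, there is $u\ge0$ of size $O(d\varepsilon^{-2}\log(2\Gamma/\varepsilon))$ such that, whenever $\|Pw\|,\|Pw'\|\le\rho$,

$$\Big|\sum_j(u_j-1)\big(\sigma(\langle p_j,w\rangle)-\sigma(\langle p_j,w'\rangle)-y_j\big)^2\Big|\le\varepsilon(\rho^2+\|y\|^2).$$

In the homogeneous case one $u$ works for all $\rho$.

Taking $y=0$ gives (1). Taking $w'=0$ gives a coreset for the regression loss.

*Proof.* After a change of variables, $P$ has at most $d$ columns and they are orthonormal. Let $A_j=\mathrm{diag}(p_j^\top,p_j^\top,y_j/\|y\|)$, with last entry 0 if $y=0$. Put $\varrho^2=2\rho^2+\|y\|^2$ and

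$$\varphi_j(x_1,x_2,x_3)=\tfrac13\Big(\frac{\sigma(\varrho x_1)-\sigma(\varrho x_2)}\varrho-x_3\Big)^2 .$$

This is the square of a 1-Lipschitz function that vanishes at 0, so it defines a unit. Apply Theorem 3 with $D=2d+1$ and error $\varepsilon/6$ to the queries $(w,w',\|y\|)/\varrho$. If $\sigma$ is homogeneous, the units are homogeneous and do not depend on $\rho$. ∎

Together with Theorem 2, this shows that the worst-case size of (1) over Lipschitz activations is $\Theta(d\log\log d/\varepsilon^2)$ for large $d$ and $(\log d)^{-1/3}\le\varepsilon\le1/42$.

For ReLU, taking $w'=-w$ in (1) gives an ordinary subspace embedding. That requires size $\Omega(d/\varepsilon^2)$ for $\varepsilon>d^{-1/2}$, already for incidence matrices of graphs [10]. In this range the ReLU bound is therefore optimal up to the factor $\log(2/\varepsilon)$.

Theorem 3 also extends the stable-rank bound for matrix products [11] to products with an activation between the factors.

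**Corollary 10 (Layer).** Let $\|V\|,\|W\|\le1$ and $D=\max(1,\|V\|_F^2+\|W\|_F^2)$. Put $\Gamma=1$ if $\sigma$ is positively homogeneous, and $\Gamma=\log(4D)$ otherwise. There is $u\ge0$ with $O(D\varepsilon^{-2}\log(2\Gamma/\varepsilon))$ nonzero entries such that

$$\sup_{\|x\|\le1}\|V\,\mathrm{diag}(u)\,\sigma(Wx)-V\sigma(Wx)\|\le\varepsilon .$$

*Proof.* Let $v_j$ be column $j$ of $V$ and $w_j^\top$ row $j$ of $W$. Take $A_j=\mathrm{diag}(v_j^\top,w_j^\top)$ and $\varphi_j(y_1,y_2)=y_1\sigma(\sqrt2y_2)/\sqrt2$. Apply Theorem 3 with error $\varepsilon/2$ to the queries $(a,x)/\sqrt2$, and maximize over $\|a\|\le1$. ∎

## IV. Conclusion

We determined how the size of a nonlinear subspace embedding depends on the dimension. It is linear for ReLU, as for ordinary least squares, and it has order $d\log\log d$ for the worst Lipschitz activation. Both upper bounds follow from one estimate for batches of queries.

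Three questions remain open: whether the factor $\log(1/\varepsilon)$ can be removed, whether specific non-homogeneous activations such as $\tanh$ admit linear size, and whether the weights can be found in polynomial time.
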